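# Exact Delay Analysis of the Binary Multichannel Parallel Contention Tree Algorithm by Counting Feedback Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contention tree algorithms resolve a collision by repeated random splitting, and breadth-first exploration lets them use several channels at once. Gürsu, Martínez Alba and Kellerer derived the access delay distribution of this scheme by means of integer partitions and a Markov approximation. In this paper we give a short counting proof of the exact form of their theorem. The setting is theirs: $N\ge2$ initial contenders, fair binary splitting, perfect feedback and $2G$ channels for any integer $G\ge1$. The same count gives the distribution of the tree length, the mean delay and the single channel delay. The original formula is not an identity. We recover it from the exact one through two replacements, and show by examples that each of them can change the value.

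**Index Terms:** Contention trees, multichannel, access delay.

## I. Introduction

Contention-based access serves many devices without reserving resources for each of them. Its price is that transmissions collide. Tree algorithms resolve a collision by splitting the devices involved until each is alone. When the devices have deadlines, the whole distribution of the waiting time is needed.

Gürsu, Martínez Alba and Kellerer [1] studied this distribution for the *Multichannel Parallel Contention Tree Algorithm* (MP-CTA), which explores a binary tree level by level on $2G$ channels. Their main theorem gives the probability mass function (pmf) of the access delay. Their analysis has nineteen lemmas. It enumerates the integer partitions of the collided contenders, convolves offspring distributions for each partition, and treats the level lengths as a Markov chain.

In this paper we compute the probability of the entire feedback up to a given level in one step. It depends only on how many contenders remain after each level and on how many collisions are left at the end. Thus the sizes of the individual collisions never have to be followed from level to level. Three short lemmas then give the delay pmf as a finite sum, with no approximation and no outside result.

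The formula of [1] is printed as an equality, although its authors evaluate it as an approximation. It already fails as an equality for four contenders, at a delay where the Markov assumption plays no role. We therefore prove its exact form, for all $N$ and $G$, and obtain the printed expression from it by the replacements that are implicit in [1].

Section II describes the model and earlier work. Section III contains the analysis, where the main result, Theorem 3, uses only Lemmas 1–3. Section IV compares it with the approximate model, and Section V concludes.

## II. Background

### A. Binary Tree Algorithm

The algorithm is due to Tsybakov and Mikhailov [2] and to Capetanakis [3]. Initially $N\ge2$ contenders collide, and new arrivals are blocked. After every collision, each contender involved tosses a fair coin to join one of two groups, which then transmit separately. Feedback is immediate and error-free.

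### B. Preliminaries

We draw all coins in advance, so that each contender owns an infinite string of independent fair bits. A word of $m$ bits *holds* the contenders whose strings begin with it. It is *idle*, a *success* or a *collision* if it holds zero, one or at least two contenders, respectively.

The nodes of the contention tree are the empty word, which is the root at level $0$, and the two children of every collision. These two children form a *frame*. Every collided word is a node, because its prefixes are collided too.

We write $[z^k]g(z)$ for the coefficient of $z^k$ in $g$. A binomial coefficient $\binom{p}{q}$ is zero unless $0\le q\le p$.

### C. Delay Definition

The root is transmitted in time slot $0$. We follow one fixed contender, called the *device*. Its access delay $D$ is the index of the time slot in which it succeeds, and $H$ is the level of that success.

*1) Single channel:* Under depth-first exploration the subtrees are served one after the other, which permits a recursive analysis. See [4] for a survey.

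*2) Infinitely many channels:* Each level takes one time slot, so the delay is $H$. Level-wise analyses appear in [5] and [6], and the law of $H$ is given in [6]. Since $H\le h$ exactly when no other contender shares the first $h$ bits of the device,

$$
p_H(h)=(1-2^{-h})^{N-1}-(1-2^{1-h})^{N-1},\qquad h\ge1. \tag{1}
$$

In particular, $H$ has a finite mean.

### D. Arbitrary Number of Channels

The MP-CTA transmits the levels in order. Within a level, frames are sent from left to right, $G$ per time slot. No time slot mixes two levels. Table I lists the variables.

**Table I. Variables of the analysis**

| Variable | Meaning |
|---|---|
| $X_m$ | Number of collisions at level $m$ |
| $K_m$ | Number of contenders in these collisions |
| $L_h=2X_{h-1}$ | Number of nodes at level $h$ |
| $T_h=\lceil X_{h-1}/G\rceil$ | Number of time slots of level $h$ |
| $S_m=T_1+\dots+T_m$ | Time slots of levels $1,\dots,m$, with $S_0=0$ |
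| $T=1+\sum_{h\ge1}T_h$ | Time slots of the whole tree |
| $F$ | Rank, from the left, of the device's collision among those of level $H-1$ |

The device succeeds in the $F$-th frame of level $H$, so

$$
D=S_{H-1}+\lceil F/G\rceil . \tag{2}
$$

For a level with $l$ nodes and $t=\lceil l/(2G)\rceil$ time slots, the fraction of its frames that lie in its $v$-th time slot is

$$
u(v\mid l)=\begin{cases}2G/l,&1\le v<t,\\ \big(l-2G(t-1)\big)/l,&v=t,\\ 0,&v>t.\end{cases}
$$

The main theorem of [1, Sec. III-B2] gives for $p_D(d)$ the expression

$$
\sum_{h\ge1}p_H(h)\sum_{v\ge1}\sum_{l=2,4,\dots}u(v\mid l)\,
\frac{p_{T_h,S_{h-1}}(t,d-v)\,p_{L_h}(l)}{p_{T_h}(t)},
\qquad t=\Big\lceil\frac{l}{2G}\Big\rceil. \tag{3}
$$

For $G=1$ the innermost sum is written as $\sum_t p_{T_h,S_{h-1}}(t,d-v)/t$, where $t\ge v$ is understood. The pmfs of the tree variables are conditioned at most on the tree reaching level $h$, and the joint pmf is computed by treating $(T_h)$ as a Markov chain. This analysis was later used for admission control [7]. We know of no earlier exact treatment for general $G$.

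The variables $X_m$ and $K_m$ and the decomposition (2) come from [1], where $K_m$ is summed out at every level. Our counting tools are classical:

- The contention tree is a random trie [8, Sec. 6.3], and weighting a trie shape by its leaf depths is standard. See [9] for related shape probabilities.
- Lemma 2 adapts the level-by-level count of binary trees, found for instance in [10, Eq. (2) and Prop. 5.6].
- The series $e^z-1-z$ is the usual generating function for a bin with at least two balls [11, Ch. II].

## III. Analysis of the MP-CTA

Throughout, $N\ge2$ and $G\ge1$ are fixed. While collisions remain, $(X_m,K_m)$ lies in the set

$$
\Omega=\{(x,k)\in\mathbb Z^2:\ x\ge1,\ 2x\le k\le N\}.
$$

### A. Time Slots Needed to Complete the Tree

We first describe what the feedback can look like.

**Definition 1.** A *pattern* of depth $m\ge0$ is an ordered tree of height $m$ whose nodes are marked idle, success or collision, with at most $N$ successes, such that:

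1. the root is a collision;
2. each collision at a level $j<m$ has two children, and all other nodes are leaves;
3. the sibling of an idle node is a collision.

A pattern *occurs* if it coincides with levels $0,\dots,m$ of the contention tree.

Rule 3 says that every frame contains a collision or two successes. The contention tree obeys this rule, so exactly one pattern of depth $m$ occurs whenever the tree reaches level $m$.

**Definition 2.** For a pattern $\tau$ of depth $m$, let $x_j$ be its number of collisions at level $j$, and let $k_j$ be $N$ minus its number of successes at levels $0,\dots,j$. Its *weight* and its *type* are

$$
\omega(\tau)=2^{-(k_0+\dots+k_{m-1})},\qquad
\Big(x_m,\ k_m,\ \sum_{j<m}\lceil x_j/G\rceil\Big).
$$

Let $w_m(x,k,s)$ be the total weight of the patterns of depth $m$ and type $(x,k,s)$.

When $\tau$ occurs, its type is the value of $(X_m,K_m,S_m)$. The key step is that its probability is a single multinomial count.

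**Lemma 1.** *Let $\tau$ have depth $m$ and type $(x,k,s)$, and let $n_1,\dots,n_x\ge2$ have sum $k$. The probability that $\tau$ occurs with $n_1,\dots,n_x$ contenders in its collisions at level $m$, from left to right, is*

$$
\omega(\tau)\,\frac{N!}{n_1!\cdots n_x!}. \tag{4}
$$

*Consequently,*

$$
\Pr\{\tau\text{ occurs}\}=N!\,\omega(\tau)\,b(x,k),\qquad b(x,k)=[z^k](e^z-1-z)^x. \tag{5}
$$

*Proof.* Every bit string passes through exactly one leaf of $\tau$. The event requires that each idle leaf receive no contender, each success one, and the collided leaves $n_1,\dots,n_x$. These conditions are also sufficient. Indeed, every frame contains a collision or two successes, so by induction from the leaves upwards every inner node holds at least two contenders.

There are $N!/(n_1!\cdots n_x!)$ such assignments of contenders to leaves. In each of them, exactly $k_j$ contenders lie deeper than level $j$, for every $j<m$. An assignment therefore prescribes $k_0+\dots+k_{m-1}$ bits and has probability $\omega(\tau)$. This proves (4), and summing over the $n_i$ gives (5). ∎

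It remains to add up the weights, which can be done one level at a time.

**Lemma 2.** *The only nonzero value of $w_0$ is $w_0(1,N,0)=1$. For $0\le2x'\le k'\le N$,*

$$
w_{m+1}(x',k',s)=\sum_{(x,k)\in\Omega}2^{-k}\,c(x,x',k-k')\;w_m\big(x,k,s-\lceil x/G\rceil\big), \tag{6}
$$

*where*

$$
c(x,x',n)=2^i\binom xi\binom{2x-2i}{n},\qquad i=2x-x'-n .
$$

*Proof.* The only pattern of depth $0$ is the root. A pattern of depth $m+1$ arises in a unique way from one of depth $m$, with $x_m=x\ge1$ and $k_m=k$, by appending $x$ marked frames. This multiplies the weight by $2^{-k}$ and adds $\lceil x/G\rceil$ time slots.

The new level must have $x'$ collisions and $n=k-k'$ successes, and hence $i$ idle nodes. By rule 3 the idle nodes lie in distinct frames, so they can be placed in $2^i\binom xi$ ways, and their siblings are collisions. The successes are any $n$ of the other $2x-2i$ nodes. This gives $c(x,x',n)$ extensions.

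Finally, each frame contains a collision or two successes, so $2x\le2x'+n\le k$. Hence only $(x,k)\in\Omega$ contributes. ∎

The length of the tree follows at once.

**Theorem 1.** *For $t\ge2$, the probability that the tree takes $t$ time slots is*

$$
p_T(t)=N!\sum_{m=1}^{t-1}w_m(0,0,t-1).
$$

*Proof.* We have $T=t$ exactly when a pattern of type $(0,0,t-1)$ occurs. Such a pattern is the whole tree, so these events are disjoint. Its depth is at most $t-1$, since every level takes a time slot. Apply (5) with $b(0,0)=1$. ∎

### B. Access Delay

To follow the device, only one factor in (4) has to change.

**Lemma 3.** *Let $\tau$ have depth $m$ and type $(x,k,s)$ with $(x,k)\in\Omega$. For every $f\in\{1,\dots,x\}$,*

$$
\Pr\{\tau\text{ occurs},\ H=m+1,\ F=f\}=(N-1)!\;\omega(\tau)\,r(x,k),
$$

*where*

$$
r(x,k)=[z^{k-1}]\,(e^{z/2}-1)(e^z-1-z)^{x-1}.
$$

*Proof.* Condition on the event in (4). By symmetry among the contenders, the device is in the $f$-th collision with probability $n_f/N$. It then succeeds at level $m+1$ exactly when its $n_f-1$ companions all draw the opposite next bit, which has probability $2^{-(n_f-1)}$. Thus $N!$ in (4) becomes $(N-1)!$, and $1/n_f!$ becomes $2^{-(n_f-1)}/(n_f-1)!$. The latter is the coefficient of $z^{n_f-1}$ in $e^{z/2}-1$. Summing over the $n_i$ completes the proof. ∎

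#### 1) Mean

The mean does not even need the recursion (6).

**Theorem 2.** *With $a_m(x,k)=2^{-mN}\binom{2^m}{x}\binom{2^m-x}{N-k}$, the mean access delay is*

$$
\mathrm E\{D\}=(N-1)!\sum_{m\ge0}\sum_{(x,k)\in\Omega}a_m(x,k)
\left(k\,b(x,k)\Big\lceil\frac xG\Big\rceil-r(x,k)\sum_{f=1}^x\Big(\Big\lceil\frac xG\Big\rceil-\Big\lceil\frac fG\Big\rceil\Big)\right).
$$

*Proof.* Among the $2^m$ words of length $m$, choose $x$ collided words and $N-k$ words that hold one contender. The contenders can be assigned to them in $N!\,b(x,k)$ ways, so

$$
\Pr\{X_m=x,K_m=k\}=N!\,b(x,k)\,a_m(x,k).
$$

Since $b>0$ on $\Omega$, comparison with (5) gives $\sum_sw_m(x,k,s)=a_m(x,k)$. Now write (2) as

$$
D=\sum_{m<H}\lceil X_m/G\rceil-\big(\lceil X_{H-1}/G\rceil-\lceil F/G\rceil\big).
$$

Both parts lie between $0$ and $NH$, so both have finite means. Given $X_m=x$ and $K_m=k$, the event $H>m$ has probability $k/N$, which yields the first term of the formula. Lemma 3 yields the second. ∎

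#### 2) Probability mass function

We now reach the main result. Write $P_h$ for probability conditioned on $H=h$.

**Theorem 3.** *For all $N\ge2$, $G\ge1$ and $d\ge1$, the pmf of the access delay is the finite sum*

$$
p_D(d)=(N-1)!\sum_{m=0}^{d-1}\ \sum_{(x,k)\in\Omega}r(x,k)\sum_{f=1}^{x}w_m\big(x,k,d-\lceil f/G\rceil\big), \tag{7}
$$

*with $w_m$ given by Lemma 2. Equivalently, in the form of (3),*

$$
p_D(d)=\sum_{h\ge1}p_H(h)\sum_{v\ge1}\sum_{l=2,4,\dots}u(v\mid l)\;P_h\{L_h=l,\ S_{h-1}=d-v\}, \tag{8}
$$

*where $p_H$ is given by (1) and*

$$
P_h\{L_h=2x,\ S_{h-1}=s\}=\frac{(N-1)!\;x}{p_H(h)}\sum_{k=2x}^N r(x,k)\,w_{h-1}(x,k,s). \tag{9}
$$

*Proof.* Sum Lemma 3 over the patterns of one type. For $(x,k)\in\Omega$ and $1\le f\le x$, this gives

$$
\Pr\{H=m+1,\,X_m=x,\,K_m=k,\,S_m=s,\,F=f\}=(N-1)!\;r(x,k)\,w_m(x,k,s). \tag{10}
$$

These events are disjoint, and almost surely one of them holds. On the event in (10), $D=s+\lceil f/G\rceil\ge m+1$. Collecting the events with $D=d$ gives (7).

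Summing (10) over $k$ and $f$ gives (9). Moreover, the right side of (10) does not depend on $f$. Hence, given $H=h$, $L_h=2x$ and $S_{h-1}$, the rank $F$ is uniform on $\{1,\dots,x\}$, and $\lceil F/G\rceil=v$ with probability $u(v\mid2x)$. Together with (2), this gives (8). ∎

The sum $\sum_mw_m$ satisfies (6) without the level index for $s\ge1$, and can be computed in increasing order of $s$. As $\Omega$ has $O(N^2)$ elements, the values $p_D(1),\dots,p_D(d)$ take $O(dN^4)$ arithmetic operations in total.

The single channel case is a consequence.

**Corollary 1.** *Let $\tilde D$ be the access delay when the nodes are sent one per time slot in breadth-first order. Then $p_{\tilde D}(d)=\frac12\,p_D(\lceil d/2\rceil)$ for $d\ge1$, with $p_D$ taken at $G=1$.*

*Proof.* We have $\tilde D=2D-1+\beta$, where $\beta$ is the $H$-th bit of the device. Complementing the $h$-th bit of every contender preserves probabilities and the event $H=h$. On this event it keeps $D$ and flips $\beta$. So $\beta$ is a fair bit given $D$. ∎

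## IV. Comparison with the Approximate Model

### A. Recovering the Original Formula

Expression (3) is obtained from (8) by two replacements.

**(R1)** Treat $L_h$ and $S_{h-1}$ as independent given $T_h$. That is, with $t=\lceil l/(2G)\rceil$, replace $P_h\{L_h=l,S_{h-1}=s\}$ by

$$
\frac{P_h\{T_h=t,\ S_{h-1}=s\}\;P_h\{L_h=l\}}{P_h\{T_h=t\}}.
$$

**(R2)** Drop the condition $H=h$ from these laws, keeping at most the condition that the tree reaches level $h$.

In [1], (R1) enters in the last lemma before the main theorem. Replacement (R2) enters when the laws of the tree variables are inserted into the delay conditioned on $H=h$.

For $G=1$ we have $L_h=2T_h$, so (R1) changes nothing and (8) reads

$$
p_D(d)=\sum_{h\ge1}p_H(h)\sum_{v\ge1}\sum_{t\ge v}\frac{P_h\{T_h=t,\ S_{h-1}=d-v\}}{t}.
$$

This is the case $G=1$ of the theorem in [1], with the conditioning restored.

The Markov approximation of [1] is a third step, and it is not needed even to evaluate (3). All laws of tree variables in (3) follow from

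$$
\Pr\{X_m=x,K_m=k,S_m=s\}=N!\,b(x,k)\,w_m(x,k,s),\qquad (x,k)\in\Omega,
$$

which is (5) summed over one type.

### B. Accuracy of the Replacements

**Example 1.** Let $N=4$, $G=1$ and $d=2$. Only $m=1$ contributes to (7), with the following values.

| $(x,k)$ | $(1,4)$ | $(1,3)$ | $(2,4)$ |
|---|---|---|---|
| $w_1(x,k,1)$ | $1/8$ | $1/8$ | $1/16$ |
| $r(x,k)$ | $1/48$ | $1/8$ | $1/4$ |

Hence

$$
p_D(2)=6\Big(\frac1{384}+\frac1{64}+\frac1{64}\Big)=\frac{13}{64}=\frac{208}{1024}.
$$

As a direct check, the first split is $4+0$, $3+1$ or $2+2$, in either order, with probabilities $\frac18$, $\frac12$ and $\frac38$. The device then succeeds in time slot $2$ with probabilities $\frac18$, $\frac3{16}$ and $\frac14$. The total is again $\frac{13}{64}$.

In (3), only $h=2$ and $v=1$ contribute. The tree always reaches level $2$ and $S_1=1$, so neither normalization nor the Markov assumption matters. We have $p_H(2)=\frac{19}{64}$, and $T_2$ equals $1$ or $2$ with probabilities $\frac58$ and $\frac38$. Thus (3) gives

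$$
\frac{19}{64}\Big(\frac58+\frac12\cdot\frac38\Big)=\frac{247}{1024}.
$$

So (R2) alone can change the value. The Appendix shows the same for (R1). Both differences between (8) and (3) are therefore needed for an exact statement. This is consistent with the simulations in [1], which report small but visible errors.

## V. Conclusion

For fair binary splitting of $N\ge2$ contenders on $2G$ channels, the probability of a feedback pattern is one multinomial count, and the patterns can be added up level by level. Marking one contender then gives the exact pmf of the access delay. The tree length, the mean delay and the single channel delay follow from the same count, without integer partitions, a truncation level or a Markov approximation.

## Appendix: Effect of Replacement (R1)

Let $N=8$, $G=2$ and $d=4$, and apply only (R1) to (8). Levels $1$ and $2$ take one time slot each. So $S_{h-1}$ is constant for $h\le3$, and these terms are unchanged. Terms with $h\ge5$ vanish.

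For $h=4$, only $v=1$ and $S_3=3$ contribute, and $S_3=3$ means $X_2\le2$. The terms $l=2,4$ both have $t=1$ and $u(1\mid l)=1$, so their sum is unchanged. The terms $l=6,8$ have $t=2$, with $u(1\mid6)=\frac23$ and $u(1\mid8)=\frac12$.

For $x=3,4$, put $\pi_x=P_4\{X_3=x\}>0$ and $\alpha_x=P_4\{X_2\le2\mid X_3=x\}$. Replacement (R1) substitutes the average $(\pi_3\alpha_3+\pi_4\alpha_4)/(\pi_3+\pi_4)$ for both $\alpha_3$ and $\alpha_4$. It therefore lowers (8) by

$$
p_H(4)\,\frac{\pi_3\pi_4}{6(\pi_3+\pi_4)}\,(\alpha_3-\alpha_4).
$$

Permuting the eight 3-bit prefixes preserves probabilities, the value of $X_3$ and the event $H=4$. We may thus regard the groups of contenders with a common 3-bit prefix as placed uniformly on distinct prefixes.

If $X_3=4$, there are four pairs. Then $X_2\le2$ exactly when they occupy two pairs of siblings, so $\alpha_4=\binom42/\binom84=\frac3{35}$.

If $X_3=3$, two of the three collisions are siblings with probability $\frac{24}{56}=\frac37$. In that case $X_2=2$, unless two lone contenders occupy sibling prefixes. There are at most two lone contenders, and only two of the ten pairs of remaining prefixes are siblings. Hence $\alpha_3\ge\frac37\cdot\frac45=\frac{12}{35}>\alpha_4$, and (R1) strictly lowers the value.
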